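# A cube-root law for perfect classification by the functional quadratic discriminant

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quadratic discriminant for functional data represents each population by its own leading principal components. We ask when it classifies two mutually singular Gaussian populations perfectly. For regularly spaced eigenvalues we obtain a sharp condition, which compares the cube of the accumulated divergence with a tail sum of squared eigenvalue spacings. In particular, if one population has eigenvalues $\exp(-j^\beta)$, the method is perfect against every singular Gaussian alternative if and only if $\beta\ge1/2$. Below that value it can be close to random guessing, however it is tuned. For Brownian motion with a localised perturbation of smoothness $H$, perfect classification is possible when $H\le3/4$, but the quadratic discriminant achieves it only when $H<2/3$.

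**Keywords:** Eigenvalue spacing, functional principal components, Gaussian measures, mutual singularity, perfect classification.

## 1 Introduction

Two populations of curves can sometimes be distinguished with an error rate that converges to zero. Delaigle and Hall (2012) established this for a linear classifier, and Berrendero et al. (2018) identified it, for Gaussian populations with a common covariance, with mutual singularity. For unequal covariances, Delaigle and Hall (2013) used a quadratic discriminant in which each population is truncated to its own first $p$ principal components. See also Carroll et al. (2013) and Galeano et al. (2015).

Theorem 1 of Delaigle and Hall (2013) gives perfect classification when certain random series, which make up the discriminant, diverge in the favourable direction. It does not determine the populations for which they do so. Later theory, such as that of Dai et al. (2017), Huang and Ruppert (2019) and Wang et al. (2021), projects both populations on a single basis. The Gaussian discriminant is then a likelihood ratio, and in singular cases its error tends to zero by martingale convergence. As Dai et al. (2017) remark, the rule with two bases is in general not a Bayes rule.

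We ask how different two singular Gaussian populations must be for the rule with two bases to separate them, and make three contributions. First, for eigenvalues that decrease regularly and faster than any power, we give a sufficient condition which places no restriction on the relation between the two bases. It holds automatically when the squared logarithmic spacings of the eigenvalues have an infinite sum.

Second, we show that the condition is sharp. Whenever that sum is finite, reordering the eigenfunctions can produce a singular pair for which the error is close to $1/2$ at every truncation point and every threshold.

Third, we treat polynomially decreasing eigenvalues, where the critical order of the divergence in the first $p$ components is $p^{1/3}$. This yields an exact boundary for perturbations of Brownian motion, which differs from the boundary for singularity.

Section 2 introduces the problem, section 3 gives the general results, and section 4 treats Brownian motion. Proofs are in the appendix.

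## 2 Model and classifier

### 2.1 Definitions of populations and error rates

For $k=0,1$, let $\Pi_k$ be a Gaussian population in $L^2(\mathcal I)$, where $\mathcal I$ is the interval on which the new curve $X$ is observed. It has law $P_k$, mean $\mu_k$ and an injective covariance operator $K_k$. Write $\theta_{k1}\ge\theta_{k2}\ge\dots>0$ for the eigenvalues, and $\phi_{k1},\phi_{k2},\dots$ for a corresponding orthonormal basis of eigenfunctions. The large-sample form of the discriminant is
$$
T_p(X)=\sum_{j=1}^p\Big\{\frac{\langle X-\mu_0,\phi_{0j}\rangle^2}{\theta_{0j}}-\frac{\langle X-\mu_1,\phi_{1j}\rangle^2}{\theta_{1j}}+\log\frac{\theta_{0j}}{\theta_{1j}}\Big\}.
$$
The curve is assigned to $\Pi_0$ if $T_p(X)+w<0$, and to $\Pi_1$ otherwise. With equal prior probabilities, put
$$
\mathrm{err}(p,w)=\tfrac12P_0(T_p+w\ge0)+\tfrac12P_1(T_p+w<0),\qquad \mathrm{err}(p)=\inf_w\mathrm{err}(p,w).
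$$
We call the discriminant *perfect* if $\inf_p\mathrm{err}(p)=0$. We also consider the conventional threshold $w=0$. Note that $\mathrm{err}(p)>0$ for each $p$, because $T_p$ depends on a finite-dimensional projection whose two laws are equivalent.

### 2.2 Measuring the difference between the populations

Put $\delta=\mu_1-\mu_0$, $\nu_{ij}=\langle\phi_{0i},\phi_{1j}\rangle^2$ and
$$
D_p=\sum_{i,j\le p}\nu_{ij}\frac{(\theta_{0i}-\theta_{1j})^2}{\theta_{0i}\theta_{1j}}+\sum_{k=0}^1\sum_{j\le p}\frac{\langle\delta,\phi_{kj}\rangle^2}{\theta_{kj}}.
$$
This is a partial sum of the series for twice the symmetrised Kullback–Leibler divergence. The populations are singular, so that the Bayes error is zero, if and only if $D_p\to\infty$; see section A.1.

Define the spacings $g_j=\log(\theta_{0j}/\theta_{0,j+1})$. We call the covariances *comparable* if $C^{-1}K_0\le K_1\le CK_0$ for some $C$. We write $x_j\asymp y_j$ if $x_j/y_j$ is bounded away from zero and infinity for large $j$.

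### 2.3 The effect of separate truncation

Let $G_{kp}$ be the projection on the span of $\phi_{k1},\dots,\phi_{kp}$. Every row and column of $(\nu_{ij})$ sums to 1, and so
$$
A_p\equiv\sum_{i\le p<j}\nu_{ij}=\sum_{j\le p<i}\nu_{ij}=\tfrac12\|G_{0p}-G_{1p}\|_{\rm HS}^2\le p,
$$
where HS denotes the Hilbert–Schmidt norm. We shall see that $T_p$ contains a term of variance $4A_p$ which has the same law in both populations.

The following heuristic explains the form of our results. To conceal a signal of size $D_p$, that term needs $A_p\gtrsim D_p^2$. Maintaining this mismatch displaces eigenfunctions by about $A_p$ ranks, which itself adds about $g_p^2A_p^2$ to the divergence per component. Failure at every $p$ should therefore imply $dD_p/dp\gtrsim g_p^2D_p^4$, and on integrating, $D_p^{-3}\gtrsim\sum_{j\ge p}g_j^2$.

## 3 Theoretical properties

### 3.1 Theory for rapidly decreasing eigenvalues

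We compare the spacings with a positive sequence $\gamma_j$ for which
$$
\gamma_j\text{ is nonincreasing and }j\gamma_j\text{ is nondecreasing},\tag{3.1}
$$
and put $R_p=\sum_{j\ge p}\gamma_j^2\in(0,\infty]$.

**Theorem 1.** *Assume that (3.1) holds, that $j\gamma_j\to\infty$, and that $g_j\ge\gamma_j$ for all large $j$. Let $\Pi_1$ be any Gaussian population, singular with respect to $\Pi_0$, for which*
$$
\limsup_{p\to\infty}D_p^3R_p=\infty.\tag{3.2}
$$
*Then:*

*(I) The discriminant is perfect.*

*(II) If the covariances are comparable, $\inf_p\mathrm{err}(p,0)=0$.*

If $\sum\gamma_j^2=\infty$ then (3.2) holds for every singular $\Pi_1$. The principal subspaces are not required to approach one another, and $A_p$ may diverge.

### 3.2 Sharpness of the condition

Call $\Pi_1$ a *reordering* of $\Pi_0$ if $\mu_1=\mu_0$, $\theta_{1j}=\theta_{0j}$ and $\phi_{1j}=\phi_{0\sigma(j)}$ for a permutation $\sigma$ of the positive integers.

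**Theorem 2.** *Assume that $\sum g_j^2<\infty$, and let $\epsilon>0$.*

*(I) There is a reordering $\Pi_1$, singular with respect to $\Pi_0$ and with comparable covariance, such that $\mathrm{err}(p)\ge\frac12-\epsilon$ for every $p$, and $\mathrm{err}(p)\to\frac12$.*

*(II) If $g_j\asymp\gamma_j$, where (3.1) holds, there is a reordering such that $\mathrm{err}(p)\ge\frac12-\epsilon$ for every $p$, $D_p\asymp R_p^{-1/3}$, and*
$$
\text{the covariances are comparable and }K_0^{-1/2}K_1K_0^{-1/2}-I\text{ is compact}.\tag{3.3}
$$

Thus the order of magnitude in (3.2) cannot be improved. Under (3.1), $\sum\gamma_j^2=\infty$ implies $j\gamma_j\to\infty$, and so the two theorems give a dichotomy.

**Corollary.** *If $g_j\asymp\gamma_j$, where (3.1) holds, the discriminant is perfect against every singular Gaussian alternative to $\Pi_0$ if and only if $\sum g_j^2=\infty$.*

For example, let $\theta_{0j}=\exp(-j^\beta)$, so that $g_j\asymp j^{\beta-1}$. If $\beta\ge1/2$, singularity suffices for perfection; when $\beta>1$, take $\gamma_j$ constant in Theorem 1. If $\beta<1/2$, the critical order of $D_p$ is $p^{(1-2\beta)/3}$.

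### 3.3 Theory for polynomially decreasing eigenvalues

Theorem 1 does not cover polynomial decay. There, the bias caused by truncation can be of the same order as the signal, and we need a different argument and further assumptions.

**Theorem 3.** *Assume (3.3), and that $\theta_{0j}\asymp j^{-r}$ with $r>1$. If $r\le2$, assume also that $D_p=O(p^s)$ for some $s<r/2$. If $\limsup p^{-1/3}D_p=\infty$, the discriminant is perfect.*

When $\theta_{0j}=j^{-r}$, Theorem 2(II) with $\gamma_j=1/j$ gives a pair that satisfies the other assumptions, has $D_p\asymp p^{1/3}$, and has error at least $\frac12-\epsilon$. The exponent $1/3$ is therefore sharp for every $r$.

### 3.4 The role of the threshold

Comparability cannot be omitted from Theorem 1(II), whatever the eigenvalues.

**Theorem 4.** *Every $\Pi_0$ has a singular reordering $\Pi_1$ for which $\liminf_p\mathrm{err}(p,0)\ge\frac12$ and $\limsup_p\mathrm{err}(p,0)=1$.*

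In their Appendix B.2, Delaigle and Hall (2013) treat reordered eigenfunctions by reduction to a difference between eigenvalues. Theorems 2 and 4 show that this reduction does not extend to arbitrary reorderings, since truncation depends on the order.

### 3.5 Estimated parameters

Suppose that neither eigenvalue sequence has ties, and that $\mu_k$ and $K_k$ are estimated consistently in $L^2$ and Hilbert–Schmidt norm, from complete curves or from fragments. For fixed $p$ the empirical discriminant converges in probability to $T_p(X)$. If $T_p$ is nonconstant then its distributions are continuous, and the error rate converges to $\mathrm{err}(p,w)$.

Choose $w$ and $p\le m$ to minimise the error on an independent validation sample of $m$ curves from each population, observed on $\mathcal I$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, validation errors are uniformly accurate to order $(m^{-1}\log m)^{1/2}$ in probability. Hence, whenever the discriminant is perfect, the error of the selected classifier tends to zero as both sample sizes diverge.

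The negative results concern the large-sample discriminant $T_p$. They do not address values of $p$ so large that the eigenfunctions are estimated inconsistently. We also leave open the exact analogue of the Corollary for irregular spacings, although Theorem 2(I) shows that $\sum g_j^2=\infty$ is always necessary.

## 4 An example based on Brownian motion

Let $\mathcal I=[0,1]$, and take
$$
\Pi_0:\ X=W,\qquad\qquad \Pi_1:\ X=W+hY.
$$
Here $W$ is standard Brownian motion, and $h\not\equiv0$ is infinitely differentiable with compact support in $(0,1)$. The process $Y$ is independent of $W$, centred, stationary and Gaussian, with spectral density proportional to $(1+\omega^2)^{-H-1/2}$. That is, $Y$ is a Matérn process of smoothness $H$.

**Theorem 5.** *Let $\frac12<H<1$. The populations are singular if and only if $H\le\frac34$. The discriminant is perfect if and only if $H<\frac23$. If $H>\frac23$, then $\mathrm{err}(p)\to\frac12$ as $p\to\infty$.*

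The value $3/4$ is familiar from mixed fractional Brownian motion (Cheridito, 2001). The new feature is the boundary at $2/3$. For $2/3<H\le3/4$, adding components takes the error to zero if the populations are projected on a common basis, and to $1/2$ if each is projected on its own.

## A Technical arguments

### A.1 Notation and preliminary results

Write $a_i=\theta_{0i}$, $b_j=\theta_{1j}$, $e_i=\phi_{0i}$, $f_j=\phi_{1j}$, and
$$
\rho_{ij}=b_j/a_i,\qquad z_{ij}=|\log\rho_{ij}|,\qquad d_{ij}=(\rho_{ij}^{1/2}-\rho_{ij}^{-1/2})^2=4\sinh^2(z_{ij}/2).
$$
We often omit the subscripts $ij$, and put $\|x\|_\nu^2=\sum\nu_{ij}x_{ij}^2$. A pair $(i,j)$ *straddles* $p$ if $\min(i,j)\le p<\max(i,j)$. Let $B_p$ be the sum of $\nu z$ over such pairs. Positive constants $c$ and $C$ may change from line to line.

If the covariances are comparable then $a_j\asymp b_j$, and $U=K_0^{-1/2}K_1^{1/2}$ is bounded and invertible, with
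$$
\langle e_i,Uf_j\rangle=\rho^{1/2}\langle e_i,f_j\rangle,\qquad\langle U^{-1}e_i,f_j\rangle=\rho^{-1/2}\langle e_i,f_j\rangle.\tag{A.1}
$$
In that case the row and column sums of $\nu\rho^{\pm1}$ are bounded. Since $z\le\rho+\rho^{-1}$, this gives $B_p\le Cp$.

The Feldman–Hájek theorem (Da Prato and Zabczyk, 2014, chapter 2) states that $P_0$ and $P_1$ are equivalent or singular. They are equivalent exactly when $K_0^{1/2}$ and $K_1^{1/2}$ have the same range, that range contains $\delta$, and $UU^*-I$ is Hilbert–Schmidt. In this event $U-(U^*)^{-1}$ is Hilbert–Schmidt, and $D_p$ is bounded by (A.1). Conversely, if $D_p$ is bounded, the inequality $(\rho^{\pm1/2}-1)^2\le d$ shows that (A.1) defines operators $U^{\pm1}$ that differ from $I$ by Hilbert–Schmidt operators, and equivalence follows. This proves the claim in section 2.2.

*Decomposition of $T_p$.* Let $Z$ be Gaussian white noise, and put $X^{(k)}=\mu_k+K_k^{1/2}Z$ and $\zeta=X^{(1)}-X^{(0)}$. Define
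$$
\zeta_1=K_0^{-1/2}G_{0p}\zeta,\qquad\zeta_0=K_1^{-1/2}G_{1p}\zeta,\qquad V_{kp}=E\|\zeta_k\|^2,\qquad V_p=V_{0p}+V_{1p}.
$$
Explicitly,
$$
V_{1p}=\sum_{i\le p}\Big\{\sum_j\nu(\rho^{1/2}-1)^2+\frac{\langle\delta,e_i\rangle^2}{a_i}\Big\},\qquad
V_{0p}=\sum_{j\le p}\Big\{\sum_i\nu(\rho^{-1/2}-1)^2+\frac{\langle\delta,f_j\rangle^2}{b_j}\Big\}.
$$
Both are nondecreasing in $p$, and $D_p\le2V_p$. Expanding the squares in $T_p$ gives
$$
T_p(X^{(1)})=N+m_1+Y_1+\|\zeta_1\|^2,\qquad T_p(X^{(0)})=N-m_0-Y_0-\|\zeta_0\|^2.\tag{A.2}
$$
Here $N=\|G_{0p}Z\|^2-\|G_{1p}Z\|^2$ has mean zero and variance $4A_p$. The variables $Y_1$ and $Y_0$ are the centred versions of $2\langle G_{0p}Z,\zeta_1\rangle$ and $-2\langle G_{1p}Z,\zeta_0\rangle$, so $\operatorname{var}Y_k\le8V_{kp}$. Finally,
$$
m_1=2\sum_{i\le p}\sum_j\nu(\rho^{1/2}-1)+\sum_{j\le p}\log\frac{a_j}{b_j},\qquad
m_0=2\sum_{j\le p}\sum_i\nu(\rho^{-1/2}-1)-\sum_{j\le p}\log\frac{a_j}{b_j}.
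$$
Since $2(x^{1/2}-1)\ge\log x$, we have $m_k\ge-\beta_k$, where
$$
\beta_1=\sum_{j\le p<i}\nu\log b_j-\sum_{i\le p<j}\nu\log b_j,\qquad
\beta_0=\sum_{i\le p<j}\nu\log a_i-\sum_{j\le p<i}\nu\log a_i.\tag{A.3}
$$
Each sum in (A.3) has total weight $A_p$, so monotonicity of the eigenvalues gives $\beta_k\ge0$. Also $\beta_0+\beta_1\le B_p$. In $m_0+m_1$, pairs with $i,j\le p$ contribute nonnegative amounts, and each straddling pair contributes at least $-2\nu$. Therefore
$$
m_k\ge-B_p,\qquad m_0+m_1\ge-\min(B_p,4A_p).\tag{A.4}
$$
The difference between the two means of $T_p$ is $S_p=m_0+m_1+V_p$, and direct calculation gives
$$
S_p=\sum_{i,j}\nu\{1(i\le p)(\rho-1)+1(j\le p)(\rho^{-1}-1)\}+\sum_{k=0}^1\sum_{j\le p}\frac{\langle\delta,\phi_{kj}\rangle^2}{\theta_{kj}}.\tag{A.5}
$$

We use the following inequality of Carbery and Wright (2001). If $Q$ is a nonzero polynomial of degree at most 2 in independent standard normal variables, then, with an absolute constant $C$,
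$$
P\{|Q|\le\epsilon(EQ^2)^{1/2}\}\le C\epsilon^{1/2}.\tag{A.6}
$$

**Lemma 1.** *(a) If $\inf_p\mathrm{err}(p)>0$, then $V_p\le C\{1+\min(A_p,B_p)+A_p^{1/2}\}$ for all $p$. In particular, $V_p=O(p)$.*

*(b) If $\inf_p\mathrm{err}(p,0)>0$, then $\min(V_{0p},V_{1p})\le C(1+B_p+A_p^{1/2})$ for all $p$.*

*(c) If the covariances are comparable and $\inf_p\mathrm{err}(p)>0$, then $S_p\le C(1+A_p^{1/2})$ for all $p$.*

*(d) If the covariances are comparable, $A_p>0$ and $x>0$, then*
$$
2\,\mathrm{err}(p)\ge1-\sup_yP(y\le N\le y+S_p^++2x)-CV_p/x^2,\tag{A.7}
$$
$$
\mathrm{err}(p)\ge\tfrac12-C\{(S_p^++V_p^{1/2})/A_p^{1/2}\}^{2/5},\tag{A.8}
$$
*where $S_p^+=\max(S_p,0)$ and $C$ depends only on the comparability constant.*

*Proof.* By (A.2), (A.6) and Chebyshev's inequality, with probability at least $1-C\epsilon^{1/2}-Ct^{-2}$,
$$
T_p(X^{(1)})\ge m_1+\epsilon V_{1p}-t(A_p+V_{1p})^{1/2},\qquad
T_p(X^{(0)})\le-m_0-\epsilon V_{0p}+t(A_p+V_{0p})^{1/2}.
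$$
Fix $\epsilon$ and $t$. If the bound in (a) fails for every $C$, then (A.4) gives a $p$ for which the first right-hand side exceeds the second. If the bound in (b) fails for every $C$, there is a $p$ for which the first is positive and the second negative. Letting $\epsilon\to0$ and $t\to\infty$ proves (a) and (b).

Under comparability, the linear part of the affine map $Z\mapsto\zeta_k$ has operator norm at most $1+\max(\|U\|,\|U^{-1}\|)$. Hence $\operatorname{var}\|\zeta_k\|^2\le CV_{kp}$, and
$$
T_p(X^{(k)})=N+t_k+\xi_k,\qquad t_1-t_0=S_p,\qquad E\xi_k=0,\qquad E\xi_k^2\le CV_p,
$$
with $t_k$ nonrandom. By (A.4), $V_p\le S_p+4A_p$. Chebyshev's inequality therefore gives $\mathrm{err}(p)\le C(S_p+A_p)/S_p^2$ when $S_p>0$, proving (c).

For any $w$, the same representation gives
$$
2\,\mathrm{err}(p,w)\ge P(N\ge-w-t_0+x)+P(N<-w-t_1-x)-CV_p/x^2,
$$
which implies (A.7). Let $\eta$ be the ratio in braces in (A.8); we may assume $0<\eta\le1$. Take $x=\eta^{4/5}A_p^{1/2}$ and apply (A.6) to $N-y$ to obtain (A.8). ∎

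**Lemma 2.** *Let $\Phi$ be nondecreasing on $(0,\infty)$, and put $M_{ij}=\Phi(a_i)-\Phi(b_j)$. Then*
$$
\sum_j\{\Phi(a_j)-\Phi(b_j)\}^2\le\|M\|_\nu^2,\qquad\|\Phi(a_i)-\Phi(a_j)\|_\nu\le2\|M\|_\nu.
$$

*Proof.* The inequality of Hoffman and Wielandt (1953) bounds the Euclidean distance between the ordered eigenvalues of two symmetric matrices by their Hilbert–Schmidt distance. Apply it to the finite-rank operators $\Phi_\tau(K_0)$ and $\Phi_\tau(K_1)$, where $\Phi_\tau(x)=\Phi\{\max(x,\tau)\}-\Phi(\tau)$. Their distance is at most $\|M\|_\nu$. Letting $\tau\to0$ and using Fatou's lemma gives the first bound. The second follows by the triangle inequality. ∎

### A.2 Proof of Theorem 1

Suppose that the conclusion of (I), or of (II), is false. We shall show that $D_p^3R_p$ is bounded. Singularity gives $V_p\to\infty$. Since $jg_j\to\infty$, the sequence $p^2a_p$ is eventually decreasing and $a_{2p}/a_p\to0$. All indices $p$ and $m$ below are sufficiently large.

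*Step 1: Balancing $V_{0p}$ and $V_{1p}$.* For comparable covariances we claim that
$$
V_qa_q\le4V_pa_p\ \text{ for all }q\ge p\quad\Longrightarrow\quad\min(V_{0,2p},V_{1,2p})\ge cV_p.\tag{A.9}
$$
Split $\zeta$ into $G_{1,2p}\zeta$ and $v=(I-G_{1,2p})\zeta$. We have $K_0^{-1/2}G_{0p}G_{1,2p}=G_{0p}UK_1^{-1/2}G_{1,2p}$, and
$$
\|K_0^{-1/2}G_{0p}v\|\le a_p^{-1}\|K_0^{1/2}v\|\le Ca_p^{-1}\|K_1^{1/2}v\|.
$$
Consequently
$$
V_{1p}\le CV_{0,2p}+Ca_p^{-2}\sum_{j>2p}b_j^2(V_{0j}-V_{0,j-1}).
$$
Under the hypothesis of (A.9), the indices with $2^{-l-1}<a_j/a_{2p}\le2^{-l}$ contribute at most $C2^{-l}V_pa_pa_{2p}$ to the series. Thus $V_{1p}\le CV_{0,2p}+CV_pa_{2p}/a_p$. Adding $V_{0p}\le V_{0,2p}$ and absorbing the last term gives $V_p\le CV_{0,2p}$. Since $a_j\asymp b_j$, the populations can be interchanged, and (A.9) follows.

*Step 2: Showing that $V_p=O(p)$.* In case (I) this is part of Lemma 1(a). In case (II), note that $V_qa_q\to0$, by dominated convergence and $E\|\zeta\|^2<\infty$. Given $p_0$, choose $p\ge p_0$ to maximise $V_pa_p$. Then (A.9) applies, and $V_p/p\ge V_{p_0}/p_0$ because $qa_q$ decreases. Lemma 1(b) at $2p$, with $B_{2p}\le Cp$, gives $V_p\le Cp$. Hence $V_{p_0}\le Cp_0$.

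*Step 3: Comparing the eigenvalue sequences.* By Step 2,
$$
\sum_{i\le p}\langle K_1e_i,e_i\rangle/a_i\le2V_{1p}+2p\le Cp.
$$
The extremal property of principal components, followed by summation over dyadic blocks, gives
$$
pb_{2p}\le\sum_{j>p}b_j\le\sum_{i>p}\langle K_1e_i,e_i\rangle\le Cp\sum_{l\ge0}2^la_{2^lp}\le Cpa_p.
$$
Interchanging the populations in the first three inequalities, and then using $b_{2q}\le Ca_q$, we obtain
$$
a_{2p}\le C\sum_{l\ge0}2^lb_{2^lp}\le Cb_p+C\sum_{l\ge3}2^la_{2^{l-1}p}=Cb_p+o(a_{2p}).
$$
As $a_{2p}/a_p\to0$, these bounds imply
$$
b_{4p}<a_p,\qquad a_{4p}<b_p.\tag{A.10}
$$

*Step 4: Choosing a truncation point in each dyadic block.* Put $v_m=V_{2^m}$, $n=2^{m+5}$, $\gamma=\gamma_{4n}$ and
$$
J_m=\sum_{l\ge0}2^{-9l}(v_{m+l+1}-v_{m+l}).
$$
We show that some $p\in[n,2n)$ satisfies
$$
B_p\le CJ_m/(n\gamma),\qquad A_p^2\le CJ_m/(n\gamma^2).\tag{A.11}
$$

Let $\mathcal P$ be the set of pairs with $\min(a_i,b_j)\le a_{n/4}$ and $\max(a_i,b_j)\ge a_{8n}$. By (A.10), it contains every pair that straddles a point of $[n,2n)$. For a pair in $\mathcal P$, let $q=i$ if $a_i\le b_j$, and $q=j$ otherwise. Then $\nu(e^{z/2}-1)^2$ is one of the terms of $V_q-V_{q-1}$, and $q>2^m$ by (A.10).

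If $2^{m+l}<q\le2^{m+l+1}$, the smaller eigenvalue of the pair is at most $a_{2^{m+l-2}}$, and the larger is at least $a_{2^{m+8}}$. Since eventually $a_{2p}/a_p\le2^{-18}$, we have $e^{-z/2}\le C2^{-9l}$. The inequality $z^2\le4e^{-z/2}(e^{z/2}-1)^2$ now gives
$$
\sum_{\mathcal P}\nu z^2\le CJ_m.\tag{A.12}
$$

Write $i^*=\min\{\max(i,n),4n\}$. Define $\Phi(a_i)=-\gamma i^*$, interpolating linearly in $\log x$, and take $\Phi$ constant on each side of $[a_{4n},a_n]$. Because $g_i\ge\gamma$ for $n\le i<4n$, we have $|\Phi(a_i)-\Phi(b_j)|\le z_{ij}$. This difference vanishes outside $\mathcal P$. Lemma 2 and (A.12) yield
$$
\sum\nu(i^*-j^*)^2\le CJ_m/\gamma^2.\tag{A.13}
$$
A pair straddles at most $|i^*-j^*|$ points of $[n,2n)$. By (A.12), (A.13) and the Cauchy–Schwarz inequality, $\sum_{n\le p<2n}B_p\le CJ_m/\gamma$.

For such $p$, the pairs with $i\le p$ and $j>p+t$ have total weight at least $A_p-t$, since each column sums to 1. Also $A_p\le p\le4n-p$. Therefore
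$$
\tfrac12A_p^2=\int_0^{A_p}(A_p-t)\,dt\le\sum_{i\le p<j}\nu(j^*-p)\le\sum_{i\le p<j}\nu(j^*-i^*).
$$
Summing and using (A.13) gives $\sum_{n\le p<2n}A_p^2\le CJ_m/\gamma^2$. Markov's inequality, applied to both sums, proves (A.11).

*Step 5: Summing over blocks.* Call $m$ *good* if $v_{m+l}\le4^lv_m$ for all $l\ge0$. By Step 2, $4^{-m}v_m\to0$, so there are infinitely many good indices.

If $m$ is good then $J_m\le Cv_m$. As $n\gamma\to\infty$, the point $p$ in (A.11) has $B_p=o(v_m)$. Moreover $V_p\ge v_m$. For $q\ge2^m$ we have $V_q\le4(q/2^m)^2v_m\le4v_ma_{2^m}/a_q$, so in case (II), (A.9) gives $\min(V_{0p},V_{1p})\ge cv_m$. In both cases Lemma 1 implies $v_m\le CA_p^{1/2}$.

Put $u_m=2^m\gamma_{2^m}^2$. By (3.1), $n\gamma^2\ge cu_m$ and $u_m\le2u_{m+1}$. Thus, for good $m$,
$$
u_m\le\frac{CJ_m}{v_m^4}\le C\sum_{l\ge0}2^{-l}\,\frac{v_{m+l+1}-v_{m+l}}{v_{m+l+1}^4}\le C\sum_{l\ge0}2^{-l}(v_{m+l}^{-3}-v_{m+l+1}^{-3}).
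$$
In particular $u_m\le Cv_m^{-3}$, and the sum of $u_m$ over good $m\ge m_0$ is at most $Cv_{m_0}^{-3}$.

The other indices $m\ge m_0$ form runs $m_1,\dots,m_2-1$, each followed by a good index $m_2$. The maximum of $4^{-m}v_m$ over $m\ge m_1$ is attained at a good index, and hence at $m_2$. So $v_{m_2}\ge4^{m_2-m_1}v_{m_1}$, and
$$
\sum_{m=m_1}^{m_2-1}u_m\le2^{m_2-m_1+1}u_{m_2}\le C2^{m_2-m_1}v_{m_2}^{-3}\le C(v_{m_1}^{-3}-v_{m_2}^{-3}).
$$
Adding over runs gives $\sum_{m\ge m_0}u_m\le Cv_{m_0}^{-3}$, with $C$ independent of $m_0$.

If $2^{m_0-1}\le p<2^{m_0}$, then $R_p\le\sum_{m\ge m_0-1}u_m\le Cv_{m_0}^{-3}$ and $D_p\le2v_{m_0}$. Hence $D_p^3R_p$ is bounded, contradicting (3.2). ∎

### A.3 Proof of Theorem 2

*Step 1: Construction.* We take $\sigma$ to consist of disjoint swaps $(i,j)$, with $i<j$, whose sizes $\log(a_i/a_j)$ are at most 1. The covariances are then comparable with constant $e$, and $A_p$ counts the swaps with $i\le p<j$. Let $F_p$ be the sum of the squared sizes of the swaps with $i\le p$. Straddling pairs contribute nonpositive amounts to (A.5), so $S_p\le D_p\le2V_p\le CF_p$.

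Before the first swap begins, $T_p\equiv0$ and $\mathrm{err}(p)=\frac12$. By (A.8), it suffices that for all later $p$ we have $A_p\ge1$ and $F_p/A_p^{1/2}$ uniformly small.

Let $\ell_k$ be positive integers with $\ell_k\le\ell_{k+1}\le\ell_k+1$ for $k\ge k_0$. For each $k\ge k_0$, swap $3k-2$ with $3(k+\ell_k)-1$, and denote the size by $z_k$. Put $m=\lfloor(p+2)/3\rfloor$. If $k_0\le k\le m$ and $m-k<\ell_m/2$, then $k+\ell_k>m$, and swap $k$ straddles $p$. Thus, for $m\ge k_0$,
$$
A_p\ge1,\qquad A_p\ge\min(m-k_0+1,\ \ell_m/2).\tag{A.14}
$$
Let $\eta\in(0,1)$ be small.

*Step 2: Part (I).* Let $\ell_k$ increase to infinity so slowly that $\sum\ell_j^2g_j^2<\infty$. Each $z_k$ is a sum of at most $4\ell_k$ spacings. A given $g_j$ occurs in at most $2\ell_j$ of these sums, all with $k\le j$. Hence, for large $k_0$,
$$
\sum_{k\ge k_0}z_k^2\le8\sum_{j\ge k_0}\ell_j^2g_j^2\le\eta.
$$
By (A.14), $A_p\to\infty$. Since $g_j\to0$ and $\sum g_j=\infty$, there are swaps between arbitrarily large multiples of 3 with sizes in $[\frac12,1]$. Add infinitely many of these, disjoint and so sparse that at most $\eta A_p^{1/4}$ have begun by $p$. This can only increase $A_p$. Now $D_p\to\infty$ and $F_p\le2\eta A_p^{1/4}$, and (I) follows from (A.8).

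*Step 3: Part (II).* Condition (3.1) gives $R_k\ge k\gamma_k^2\ge c/k$. It also gives $R_k-R_{2k}\le4k\gamma_{2k}^2\le2R_{2k}$, so that $R_k\le3R_{2k}$.

Take $\ell_k=\lceil\eta R_k^{-2/3}\rceil=O(k^{2/3})$. This is admissible for large $k_0$, since
$$
R_{k+1}^{-2/3}-R_k^{-2/3}\le\gamma_k^2R_{k+1}^{-5/3}=O(k^{-1/3}).
$$
Choose $k_0$ so large that $\ell_k\le\min(k,2\eta R_k^{-2/3})$ for $k\ge k_0$. Then, with constants independent of $\eta$,
$$
z_k^2\asymp\eta^2\gamma_k^2R_k^{-4/3}\asymp\eta^2(R_{k+1}^{-1/3}-R_k^{-1/3}),\qquad z_k^2\le Ck^{-2/3}.
$$
Thus $z_k\le1$ for large $k_0$, and $z_k\to0$, which gives (3.3). Swaps with $6k\le p$ are complete by $p$, so summation gives $D_p\asymp R_p^{-1/3}$. It also gives
$$
F_p\le C\eta^2R_m^{-1/3}\le C\eta^{3/2}\ell_m^{1/2}.
$$
If $A_p\ge\ell_m/2$, it follows that $F_p\le C\eta^{3/2}A_p^{1/2}$. Otherwise, by (A.14), at most $A_p$ swaps have begun, all with $k\ge m/2$. In that case $F_p\le CA_pm^{-2/3}\le Ck_0^{-1/3}A_p^{1/2}$. Taking $\eta$ small and then $k_0$ large completes the proof. ∎

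### A.4 Proof of Theorem 3

Suppose that the discriminant is not perfect. Lemma 1(a) gives $D_p=O(p)$, so for every $r>1$ we have $D_p=O(p^s)$ with some $s<r/2$. Necessarily $s>1/3$. Choose $\kappa\in(s/r,\frac12)$, and put $\tau=\kappa/(2-\kappa)<\frac13$.

*Step 1: Weights for averaging over truncation points.* Given $n$, define
$$
\lambda=\min(a_n,b_n),\qquad\Phi(t)=\min(1,t/\lambda)^{\kappa/2},\qquad x_i=\Phi(a_i),\qquad y_j=\Phi(b_j).
$$
For $0<u<1$, let $p(u)=\#\{i:x_i^2>u\}\ge n$. Put
$$
L_{ij}=x_i\rho^{1/2}-y_j\rho^{-1/2},\qquad M_{ij}=x_i-y_j.
$$
The quantity $\log(y_j/x_i)$ has the sign of $\log\rho$, or vanishes, and its absolute value $t$ is at most $\kappa z/2$. Hence
$$
|L|=2(x_iy_j)^{1/2}\sinh\{(z-t)/2\},\qquad|M|=2(x_iy_j)^{1/2}\sinh(t/2).
$$
Convexity of $\sinh$ on $[0,\infty)$, and the bounds $v\le\sinh v$ and $\sinh\{(z-t)/2\}\le e^{-t/2}\sinh(z/2)$, give
$$
|M|\le\tau|L|,\qquad\tfrac34z\min(x_i,y_j)\le|L|\le d^{1/2}\min(x_i,y_j).\tag{A.15}
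$$
Therefore $\|L\|_\nu^2\le C\sum_{l\ge0}2^{-lr\kappa}D_{2^ln}<\infty$. Define
$$
\Omega_n=\|L\|_\nu^2+\sum_{k=0}^1\sum_{j\le n}\langle\delta,\phi_{kj}\rangle^2/\theta_{kj}.
$$
Since $L^2=d$ when $i,j\le n$, we have $\Omega_n\ge D_n$.

*Step 2: Average signal.* Integrating (A.5) gives
$$
\int_0^1S_{p(u)}\,du\ge\|x_i\rho^{1/2}-x_j\rho^{-1/2}\|_\nu^2-\|x_i-x_j\|_\nu^2+\Omega_n-\|L\|_\nu^2.\tag{A.16}
$$
To justify termwise integration, note that the negative parts have total integral at most $\sum\nu\min(1,z)|x_i^2-x_j^2|$. This is finite by Cauchy–Schwarz, because $\|x_i-x_j\|_\nu\le2\|M\|_\nu$ by Lemma 2, and $\min(1,z)x_i\le C|L|$ by (A.15).

By (A.1) and (3.3), $\sum_i\nu\rho^{-1}=\langle(U^*U)^{-1}f_j,f_j\rangle\to1$ as $j\to\infty$. Since $x_j=y_j$ for $j\le n$, Lemma 2 gives $\|(x_j-y_j)\rho^{-1/2}\|_\nu\le\{1+o(1)\}\|M\|_\nu$ as $n\to\infty$. The first two terms on the right of (A.16) therefore sum to at least
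$$
\{(1-\tau)^2-4\tau^2-o(1)\}\|L\|_\nu^2.
$$
As $\tau<\frac13$, we obtain $\int_0^1S_{p(u)}\,du\ge c\,\Omega_n$ for large $n$.

*Step 3: Average noise.* Since $r\kappa>\frac13$, there is $q\in(1,2)$ with $r\kappa(2q-1)>1$. Then $\sum_ix_i^{4q-2}\le Cn$, and
$$
2q\int_0^1u^{q-1}A_{p(u)}\,du=\sum\nu|x_i^{2q}-x_j^{2q}|\le C\|x_i-x_j\|_\nu\Big(\sum_ix_i^{4q-2}\Big)^{1/2}\le C(n\Omega_n)^{1/2}.
$$
Because $\int_0^1u^{1-q}\,du<\infty$, Cauchy–Schwarz gives $\int_0^1A_{p(u)}^{1/2}\,du\le C(n\Omega_n)^{1/4}$.

Integrating Lemma 1(c) now yields $\Omega_n\le C\{1+(n\Omega_n)^{1/4}\}$. Thus $D_n\le\Omega_n=O(n^{1/3})$, a contradiction. ∎

### A.5 Proof of Theorem 4

Put $n_0=1$, and choose integers $n_t>\max(t,n_{t-1})$ with
$$
a_{n_t}\le2^{-t}a_t,\qquad n_t\ge t^2a_1/a_{n_{t-1}}.
$$
Match the ranks of the two populations in stages, giving matched ranks the same eigenfunction. At an odd stage $t$, match the least unmatched rank of $\Pi_0$, which is at most $t$, to rank $n_t$ of $\Pi_1$. At an even stage, interchange the roles of the populations. This defines a permutation $\sigma$, and $D_p\to\infty$.

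Under $\Pi_0$, with independent standard normal $Z_i$,
$$
T_p=\sum_{i\le p}Z_i^2-\sum_{j\le p}(a_{\sigma(j)}/a_j)Z_{\sigma(j)}^2.
$$
The coefficients arising from even stages sum to at most 1. The coefficient from an odd stage $t$ is at most $a_1/a_{n_t}$, and appears only when $n_t\le p$.

Let $n_s\le p<n_{s+1}$. If $s$ is even, the second series has mean at most $1+sa_1/a_{n_{s-1}}=o(p)$. If $p=n_{s+1}-1$, its mean is at most $1+sa_1/a_{n_s}=o(p)$, whatever the parity of $s$. In both cases $P_0(T_p\ge0)\to1$. By symmetry, $P_1(T_p<0)\to1$ if $s$ is odd or $p=n_{s+1}-1$. Both assertions follow. ∎

### A.6 Proof of Theorem 5

Put $\alpha=2H-1\in(0,1)$ and $\omega_i=(i-\frac12)\pi$, so that $a_i=\omega_i^{-2}$ and $e_i(t)=\sqrt2\sin\omega_it$. After absorbing a constant into $h$,
$$
\Delta\equiv K_1-K_0=h\Gamma h,
$$
where $\Gamma$ is the Fourier multiplier on the line with symbol $(1+\xi^2)^{-1-\alpha/2}$.

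*Step 1: Size of the signal.* The Fourier transform of $he_i$ is $O\{(1+||\xi|-\omega_i|)^{-l}\}$ for every $l$, uniformly in $i$. The same bound holds after multiplication by $\omega_i^{1+\alpha/2}(1+\xi^2)^{-1/2-\alpha/4}$. Schur's test therefore shows that $\Gamma^{1/2}hK_0^{-1/2-\alpha/4}$ is bounded; that is,
$$
0\le\Delta\le CK_0^{1+\alpha/2}.\tag{A.17}
$$
This implies (3.3). The same localisation, together with $\|he_i\|\to\|h\|$, gives $\langle\Delta e_i,e_i\rangle\ge ci^{-2-\alpha}$.

Let $\lambda=\min(a_p,b_p)\asymp p^{-2}$ and $s_p=\sum_{i\le p}i^{-2\alpha}$. Define
$$
\Lambda_p=\sum\nu\frac{(a_i-b_j)^2}{(a_i+\lambda)(b_j+\lambda)}=\|(K_0+\lambda)^{-1/2}\Delta(K_1+\lambda)^{-1/2}\|_{\rm HS}^2.
$$
By comparability, replacing $K_1+\lambda$ by $K_0+\lambda$ changes the last expression by a bounded factor. Using the diagonal entries for a lower bound, and (A.17) for an upper bound,
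$$
\Lambda_p\asymp\sum_i\frac{i^{-4-2\alpha}}{(i^{-2}+p^{-2})^2}\asymp s_p.
$$

For $i\le p$ we have $a_i\ge\lambda$, and so
$$
(\rho^{1/2}-1)^2\le\frac{(a_i-b_j)^2}{a_i(a_i+b_j)}\le\frac{2(a_i-b_j)^2}{(a_i+\lambda)(b_j+\lambda)}.
$$
Together with the corresponding bound for $j\le p$, this gives $V_p\le4\Lambda_p$.

Next put $\tilde\rho=\max(b_j,\lambda)/\max(a_i,\lambda)$. Replacing $\rho$ by $\tilde\rho$ does not decrease (A.5). The argument showing that the quantities in (A.3) are nonnegative gives $\sum\nu\{1(i\le p)-1(j\le p)\}\log\tilde\rho\le0$. Hence
$$
\begin{aligned}
S_p&\le\sum\nu\{1(i\le p)(\tilde\rho-1-\log\tilde\rho)+1(j\le p)(\tilde\rho^{-1}-1+\log\tilde\rho)\}\\
&\le\sum\nu(\tilde\rho+\tilde\rho^{-1}-2)\le4\Lambda_p.
\end{aligned}
$$
Finally, $\Lambda_p\le\sum\nu d\min(1,a_i/\lambda,b_j/\lambda)$. In summary,
$$
\max(D_p,V_p,S_p)\le Cs_p,\qquad s_p\le C\sum_{l\ge0}4^{-l}D_{2^lp}.\tag{A.18}
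$$

It follows that $D_p\to\infty$ exactly when $\alpha\le\frac12$, that is, when $H\le\frac34$. If $\alpha<\frac13$, then (A.18) shows that $D_p=O(p^{1-2\alpha})$ and that $D_p$ is not $O(p^{1/3})$. Theorem 3, with $r=2$, gives perfection for $H<\frac23$.

*Step 2: Size of the noise.* We prove that, for large $p$,
$$
A_p\ge cp^{1-\alpha}.\tag{A.19}
$$
We use localised waves as approximate eigenfunctions, a standard device in spectral theory. Fix a smooth $\chi\not\equiv0$ with compact support in $(0,1)$, and put $\psi(t)=\chi(t)\cos\omega t$. As $\omega\to\infty$, $\|\psi\|^2\to\frac12\|\chi\|^2$.

The coefficients $\langle\psi,e_i\rangle$ decrease faster than any power of $1+|\omega-\omega_i|$, and the Fourier transform of $h\psi$ is similarly localised at $\pm\omega$. Expanding the eigenvalues of $K_0$ and the symbol of $\Gamma$ about $\omega$ gives, in $L^2$,
$$
K_1\psi=(\omega^{-2}+\omega^{-2-\alpha}h^2)\psi+O(\omega^{-3}).\tag{A.20}
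$$
Put $u=\omega_p^{-2-\alpha}\max h^2$ and $M=\eta\,\omega_p^{1-\alpha}$, where $\eta>0$ is small and fixed. If $|\omega-\omega_p|\le2M$, then $|\omega^{-2}-a_p|\le C\eta u$, with $C$ independent of $\eta$. The remainder in (A.20) is $o(u)$.

Suppose first that $b_p\le a_p+u/2$. Take $\chi$ supported where $h^2\ge(1-\eta)\max h^2$, and $\omega\in[\omega_p+M,\omega_p+2M]$. For large $p$, (A.20) gives $\|(K_1-a_p-u)\psi\|\le C\eta u\|\psi\|$. Every $b_j$ with $j>p$ is at least $u/2$ from $a_p+u$, so $\|(I-G_{1p})\psi\|\le2C\eta\|\psi\|$. On the other hand, $\|G_{0p}\psi\|\to0$ because $M\to\infty$.

Suppose instead that $b_p>a_p+u/2$. Take $\chi$ supported where $h=0$, and $\omega\in[\omega_p-2M,\omega_p-M]$. Now $\|(K_1-a_p)\psi\|\le C\eta u\|\psi\|$. Thus $\|G_{1p}\psi\|\le2C\eta\|\psi\|$, whereas $\|(I-G_{0p})\psi\|\to0$.

In either case, for small $\eta$ and large $p$, we have $\|(G_{0p}-G_{1p})\psi\|\ge\frac12\|\psi\|$ throughout an interval of frequencies of length $M$. Sum the squares over the frequencies $\omega=\pi k$ in that interval. Since the functions $\sqrt2\cos\pi kt$ are orthonormal, the sum is at most $\frac12\|G_{0p}-G_{1p}\|_{\rm HS}^2\max\chi^2=A_p\max\chi^2$. It is also at least $cM$, which proves (A.19).

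*Step 3: Completion.* If $\frac13<\alpha<1$, then $s_p=o(p^{(1-\alpha)/2})$. By (A.8), (A.18) and (A.19), $\mathrm{err}(p)\to\frac12$.

If $\alpha=\frac13$, then $S_p\le CA_p^{1/2}$ and $V_p=o(A_p)$. The eigenvalues of $G_{0p}-G_{1p}$ lie in $[-1,1]$ and $A_p\to\infty$, so $N/(2A_p^{1/2})$ is asymptotically standard normal by Lyapunov's theorem. Taking $x=A_p^{1/2}$ in (A.7) gives $\liminf_p\mathrm{err}(p)>0$.

Since $\mathrm{err}(p)>0$ for each $p$, the discriminant is not perfect for any $H\in[\frac23,1)$. ∎
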